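\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\mathrm{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\rhoH}{\widehat\rho_{\mathcal H}^{\,2}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof that CART Adapts to Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Klusowski's \emph{Sparse Learning with CART} concerns noiseless additive models with $d_0$ nowhere flat components. It asserts that every node of a CART tree of logarithmic depth admits a decision stump with squared correlation $\Omega(1/d_0)$, and that the pruned tree has prediction error $((d/n)\log(n/d))^{\Omega(1/d_0)}$. We give a short proof built on one induction: until the nodes become very small, each side of a node is at least a constant times the oscillation of the regression function on it. The proof needs no oracle inequality, prior on the splits, or recursion for the training error. It gives the explicit exponent $2/(d_0+2)$, uniformly over the input space. We obtain the correlation bound down to depth $\kappa\log_2 n$ for every $\kappa<1$, and show that it is false for every $\kappa>1$.
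\end{abstract}

\section{Introduction}

Regression trees grown by CART \cite{breiman} are often applied to data with many irrelevant variables, in the hope that the greedy splits will ignore them. Klusowski \cite[Theorem 3]{sparse} made this hope quantitative for sparse additive models, with a rate whose exponent does not involve the ambient dimension. His argument has several layers. A prior on the split points bounds the correlation between the response and the best stump in each node. This correlation drives a recursion for the training error. An oracle inequality, proved by counting trees, then converts training error into prediction error. In this paper we ask:
\begin{quotation}
\centering\textit{Can adaptation to sparsity be read directly from the shape of the nodes?}
\end{quotation}

Several works bear on this question. Scornet, Biau and Vert \cite{scornet} proved consistency for additive models by controlling the oscillation of the regression function on the nodes, and Klusowski \cite{analyzing} related the balance of a population split to its decrease in impurity. Klusowski and Tian \cite{tian} gave a short argument for general additive models, but with a logarithmic rate. Chi, Vossler, Fan and Lv \cite{chi} obtained polynomial rates under a \emph{sufficient impurity decrease} condition. Mazumder and Wang \cite{mw} sharpened these rates and verified the condition for additive models that obey a reverse Poincar\'e inequality. Both papers contract the approximation error level by level and bound the estimation error separately, for trees of a prescribed depth.

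Closest to our approach is the work of Xu, Cai and Tan \cite{xu}. They follow a single root-to-leaf path, observe that a nearly optimal split cannot leave a short daughter, and obtain minimax pointwise rates, up to logarithms, when CART stops at a minimum impurity decrease. They allow noise and non-uniform designs, which we do not. In return they assume sufficient impurity decrease and, in several dimensions, further structural conditions. Their analysis uses separate concentration bounds for impurity decreases, node averages and daughter masses.

We take the pathwise viewpoint and the observation about short daughters from \cite{xu}. What shortens the proof is measuring everything in a node against one number, the largest oscillation $\omega$ of a component on that node. The best decrease in impurity is of order $\omega^2$, and the sampling error is a small multiple of $\omega^2$. It follows by induction that all sides of the node have length at least a constant times $\omega$. Without noise, every prediction made inside the node is within $d_0\omega$ of the truth, whatever the tree does further down. So there is no estimation error to bound, and pruning enters only by comparing one split with the penalty. The only empirical process result we use is the classical Vapnik--Chervonenkis inequality for sets.

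\subsection{Learning setting}

We observe $(\bX_i,Y_i)$, $1\le i\le n$, where the $\bX_i$ are independent and uniform on $[0,1]^d$ and
\[
Y_i=f(\bX_i),\qquad f(\bx)=g_1(x_1)+\dots+g_{d_0}(x_{d_0}).
\]
The algorithm does not know which coordinates are relevant. The components are fixed, while $d$ may vary with $n$ subject to $d_0\le d\le n/e$. This includes the regime $d=o(n)$ of \cite{sparse}. We write $P$ for the uniform distribution, $P_n$ for the empirical distribution of the inputs, and $\mathrm{Err}(\widehat Y)=\int(\widehat Y-f)^2\,dP$.

As in \cite{sparse}, each component $g$ is \emph{nowhere flat}: for every $x\in[0,1]$ there is an $r\ge1$ such that $g^{(r)}$ exists and is continuous and nonzero at $x$. (We do not need the uniform bound on $r$ assumed there.) For the least such $r$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
g'(y)=(c+o(1))(y-x)^{r-1}\quad\text{as }y\to x,\qquad c\ne0.
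\end{equation}
Thus $g'$ is continuous and has finitely many zeros. We put $L=\max_j\|g_j'\|_\infty$ and $\osc_I g=\sup_I g-\inf_I g$.

\section{Preliminaries}

\subsection{Growing the tree}

For a set $B\subseteq[0,1]^d$, let
\[
\widehat W(B)=\min_c\int_B(f-c)^2\,dP_n,\qquad W(B)=\min_c\int_B(f-c)^2\,dP.
\]
A split $(j,s)$ divides a node $\bt$ into $\bt_L=\bt\cap\{x_j\le s\}$ and $\bt_R=\bt\cap\{x_j>s\}$. Its empirical \emph{gain} is
\[
\widehat G(j,s,\bt)=\widehat W(\bt)-\widehat W(\bt_L)-\widehat W(\bt_R),
\]
which is the usual decrease in impurity multiplied by $P_n(\bt)$. The population gain $G$ is defined in the same way from $W$. CART chooses a split of largest empirical gain among those that leave data in both daughters, with ties broken arbitrarily. It continues until the responses in each leaf are equal. The resulting tree is $T_{\max}$, and $T_K$ is its truncation at depth $K$. The prediction $\widehat Y(T,\bx)$ of a tree $T$ is the average response in the leaf containing $\bx$.

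The squared sample correlation in $\bt$ between the response and a stump that jumps at $(j,s)$ is the fraction of variance explained, $\widehat G(j,s,\bt)/\widehat W(\bt)$. The worst-node squared correlation of \cite{sparse} is therefore
\[
\rhoH=\min_{\bt\text{ internal in }T_K}\ \max_{j,s}\frac{\widehat G(j,s,\bt)}{\widehat W(\bt)}.
\]

\subsection{Pruning the tree}

Given $\alpha\ge0$, the pruned tree $\widehat T$ minimizes the penalized training error $\sum_{\bt\text{ leaf of }T}(\widehat W(\bt)+\alpha)$ over pruned subtrees $T$ of $T_{\max}$. Restoring one split cannot lower this cost. Hence
\begin{equation}\label{eq:prune}
\max_{j,s}\widehat G(j,s,\bt)\le\alpha\qquad\text{for every leaf $\bt$ of $\widehat T$.}
\end{equation}
We use nothing else about pruning.

\section{Bounding the Oscillation}

This section states the steps of the argument. All proofs are in the supplement.

\subsection{Splitting criterion and oscillation}

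The \emph{profile} of a component $g$ on an interval $I=[a,b]$, $a<b$, is
\[
\psi_I(u)=\frac{g(a+u|I|)-g(a)}{\osc_I g},\qquad 0\le u\le1.
\]
It has oscillation one. For a continuous $\psi$ with mean $\overline\psi$, the variance removed by cutting $[0,1]$ at $p$ is
\[
D_\psi(p)=p(1-p)\Big(\frac1{1-p}\int_p^1\psi-\frac1p\int_0^p\psi\Big)^2=\frac{\big(\int_0^p(\psi-\overline\psi)\big)^2}{p(1-p)},
\]
with $D_\psi(0)=D_\psi(1)=0$. We abbreviate $D_{\psi_I}$ to $D_I$. The first expression shows that $D_I(p)\le p(1-p)$, and that $D_\psi(p)$ is jointly continuous in $p$ and $\psi$ for the uniform norm. The second shows that $D_\psi$ vanishes identically only when $\psi$ is constant.

\begin{lemma}\label{lmm:profile}
If $g$ is nowhere flat, then $\lambda(g):=\inf_I\max_pD_I(p)>0$.
\end{lemma}

This is a form of sufficient impurity decrease \cite{chi}. The idea of rescaling shrinking intervals comes from \cite[Lemma B.2]{sparse}. We only need compactness of the set of profiles, so no integral has to be evaluated. From now on, $\lambda=\min_j\lambda(g_j)\le1/4$.

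Call $\bt=I_1\times\dots\times I_{d_0}\times[0,1]^{d-d_0}$ an \emph{active box}, and put $\omega_j=\osc_{I_j}g_j$ and $\omega=\omega(\bt)=\max_j\omega_j$. The coordinates are independent on $\bt$, so
\begin{equation}\label{eq:pop}
W(\bt)\le\frac{d_0}4P(\bt)\,\omega^2,\qquad
G(j,s,\bt)=\begin{cases}P(\bt)\,\omega_j^2\,D_{I_j}(p),&j\le d_0,\\0,&j>d_0.\end{cases}
\end{equation}
Here $p$ is the relative position of $s$ in $I_j$, and the profile is that of $g_j$.

\subsection{Sampling error and oscillation}

Since there is no noise, the sampling error has the same scale $P(\bt)\omega^2$ as the signal.

\begin{lemma}\label{lmm:sample}
For each $\eta\in(0,1)$ there is a constant $A=A(\eta,d_0)$ such that the following holds almost surely for all large $n$. For every active box $\bt$ with $P(\bt)\ge v_n:=A(\log n)/n$ and every split $(j,s)$, both $|\widehat W(\bt)-W(\bt)|$ and $|\widehat G(j,s,\bt)-G(j,s,\bt)|$ are at most $\eta P(\bt)\omega(\bt)^2$.
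\end{lemma}

\subsection{Side lengths and oscillation}

Fix $\delta\in(0,1/2]$, take $\eta=\delta\lambda/2$ in Lemma~\ref{lmm:sample}, and call a node \emph{large} if $P(\bt)\ge v_n$. Say that a cut of $I$ at relative position $p$ is \emph{$\delta$-optimal} if $D_I(p)\ge(1-\delta)\max D_I$. Such a cut is balanced, because
\begin{equation}\label{eq:balance}
\min(p,1-p)\ge D_I(p)\ge\lambda/2.
\end{equation}
The next lemma is the induction on which the paper rests.

\begin{lemma}\label{lmm:sides}
Suppose the conclusion of Lemma~\ref{lmm:sample} holds, and let $\bt$ be a node of $T_{\max}$.
\begin{enumerate}
\item[(i)] If $\bt$ is the root or has a large parent, then it is an active box, and $|I_j|\ge\lambda\omega(\bt)/(2L)$ for all $j\le d_0$.
\item[(ii)] If $\bt$ is large, then CART splits it by a $\delta$-optimal cut of some $I_j$, $j\le d_0$, with empirical gain at least $\frac34\lambda P(\bt)\omega(\bt)^2$.
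\end{enumerate}
\end{lemma}

\subsection{Location of splits and depth}

The three lemmas above already give the prediction bound, and the correlation bound at a depth $K=\Theta(\log n)$. The next one serves only to bring the constant in that depth up to its limit. It says that almost all cuts along a branch are close to bisections.

\begin{lemma}\label{lmm:halving}
For each component $g$ and each $\theta\in(0,1/2)$ there are $\delta\in(0,1/2]$ and $M<\infty$ with the following property. In any chain of intervals, each of which is a piece of a $\delta$-optimal cut of its predecessor, at most $M$ steps $I\supset I'$ have $|I'|<\theta|I|$.
\end{lemma}

\section{Main Results}

The strategy is as follows. By Lemma~\ref{lmm:sides}, a large node has volume at least of order $\omega^{d_0}$, and hence gain at least of order $\omega^{d_0+2}$. Pruning cannot stop at such a node until $\omega^{d_0+2}$ has fallen to the order of $\alpha$. The correlation bound comes from dividing the gain by the variance bound in \eqref{eq:pop}.

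\subsection{Rates for sparse additive models}

\begin{theorem}\label{thm:main}
Let $\bX$ be uniform on $[0,1]^d$, and let $Y=f(\bX)$ be additive with $d_0$ nowhere flat components.
\begin{enumerate}
\item[(a)] If $1\le K\le\kappa\log_2n$ for a fixed $\kappa<1$, then $\liminf_n\rhoH\ge2\lambda/d_0$ almost surely.
\item[(b)] There is a constant $A'=A'(d_0,\lambda,L)$ such that, almost surely, for all large $n$ and all $\alpha\ge0$,
\begin{equation}\label{eq:sup}
\sup_{\bx}\big(\widehat Y(\widehat T,\bx)-f(\bx)\big)^2\le A'\Big(\alpha^{2/(d_0+2)}+\Big(\frac{\log n}n\Big)^{2/d_0}\Big).
\end{equation}
In particular, if $\alpha=\Theta((d/n)\log(n/d))$, then almost surely
\begin{equation}\label{eq:rate}
\limsup_n\frac{\mathrm{Err}(\widehat Y(\widehat T))}{((d/n)\log(n/d))^{2/(d_0+2)}}=O(1).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) and \eqref{eq:rate} are the two conclusions of \cite[Theorem 3]{sparse}. The constant $2\lambda$ is independent of $d_0$ in the same sense as there: it is the least of constants attached to the individual components. The exponent in \cite{sparse} deteriorates with that constant, whereas ours does not depend on the components. It is the usual exponent for Lipschitz regression in $d_0$ variables, in line with the rates of \cite{xu} for early stopping.

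\subsection{The range of depths}

The depth in \cite[Theorem 3]{sparse} is specified only as $K=\Theta(\log_2n)$. Its proof passes from uniform convergence of sums over nodes to uniform convergence of their ratios, a step that needs justification when the nodes shrink. Lemma~\ref{lmm:sample} supplies it for large nodes. Some restriction on the constant in $K$ is unavoidable.

\begin{theorem}\label{thm:false}
Let $Y=X_1$, with any fixed $d\ge1$, and let $K\ge\kappa\log_2n$ for a fixed $\kappa>1$. Along an i.i.d.\ sequence of observations, $\liminf_n\rhoH=0$ almost surely.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main}(a) covers the depth used in \cite[Section 4.1]{sparse}, namely $\lceil(\rhoH+\log2)^{-1}\log(\widehat\sigma_Y^2/\alpha)\rceil$, where $\widehat\sigma^2_Y$ is the sample variance. With any fixed positive lower bound in place of $\rhoH$, this is eventually at most $\kappa\log_2n$ for some $\kappa<1$. We do not decide the boundary case $\kappa=1$. Part (b) involves no restriction on depth.
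\end{remark}

\section{Conclusion}

In a noiseless sparse additive model, CART splits its large nodes only along relevant coordinates, and never makes a side much shorter than the oscillation that remains. This accounts for both the correlation bound and the rate of the pruned tree. The absence of noise is used twice: it makes the sampling error proportional to the oscillation, and it makes the splits below a given node harmless. With noise one must also control the leaf averages, as in \cite{mw,xu}.

\appendix
\section*{Supplementary Material}

Appendix~\ref{app:main} proves the four lemmas and Theorem~\ref{thm:main}. Appendix~\ref{app:false} proves Theorem~\ref{thm:false}, on which nothing else depends.

\section{Main Proofs}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lmm:profile}]
It suffices to show that every sequence of profiles has a uniformly convergent subsequence. Indeed, a limit $\psi$ of a minimizing sequence has oscillation one, so $\lambda(g)=\max D_\psi>0$.

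We may assume that the endpoints of the intervals $I=[a,b]$ converge. If their limits differ, the profiles converge to the profile of the limiting interval. Otherwise both endpoints tend to a point $x$. Put $z_I=(x-a)/|I|$. By \eqref{eq:taylor}, $\psi_I'(u)$ is a nonzero constant times $(1+o(1))(u-z_I)^{r-1}$, uniformly in $u$. Along a subsequence, either $z_I\to z\in\mathbb R$ or $|z_I|\to\infty$. A suitable multiple of $\psi_I'$ then converges uniformly to $(u-z)^{r-1}$ or to $1$, respectively. Integrate, divide by the oscillation, and fix the sign of the multiple along a further subsequence. This gives $\psi_I\to\psi$ uniformly, where, up to an additive constant and a nonzero factor,
\begin{equation}\label{eq:limits}
\psi(u)=(u-z)^r\ \text{ if }z_I\to z,\qquad\psi(u)=u\ \text{ if }|z_I|\to\infty.
\end{equation}
In every case a subsequence converges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:sample}]
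We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5]{cgm}. If a class of sets picks out at most $\Pi$ subsets from any $2n$ points, then for each $\gamma>0$, with probability at least $1-8\Pi e^{-n\gamma/4}$, every set $E$ in the class satisfies
\begin{equation}\label{eq:vc}
|P_n(E)-P(E)|\le\sqrt{\gamma\max\{P_n(E),P(E)\}}.
\end{equation}
Apply it to the sets $\bt\cap\{x_j\in I\}\cap\{f\notin J\}$, where $\bt$ is an active box, $j\le d$, and $I,J$ are intervals. For each $j$ these sets are specified by $d_0+2$ intervals, so $\Pi\le d(2n+1)^{2d_0+4}$. Take $\gamma=A_0(\log n)/n$ with $A_0=A_0(d_0)$ large. By the Borel--Cantelli lemma, \eqref{eq:vc} holds almost surely for all large $n$. It implies $\sqrt{P_n(E)}\le\sqrt{P(E)}+\sqrt\gamma$, and hence $|P_n(E)-P(E)|\le2\sqrt{\gamma P(\bt)}$ whenever $E\subseteq\bt$ and $P(\bt)\ge\gamma$.

Let $B$ be $\bt$, $\bt_L$ or $\bt_R$. The minima defining $W(B)$ and $\widehat W(B)$ may be restricted to $c\in[\inf_\bt f,\sup_\bt f]$. For such $c$ we have $|f-c|\le d_0\omega$ on $\bt$, so
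\[
\Big|\int_B(f-c)^2\,d(P_n-P)\Big|\le\int_0^{d_0^2\omega^2}\big|(P_n-P)\big(B\cap\{(f-c)^2>y\}\big)\big|\,dy\le2d_0^2\omega^2\sqrt{\gamma P(\bt)}.
\]
The same bound therefore holds for $|\widehat W(B)-W(B)|$, and three times this bound holds for $|\widehat G-G|$. It remains to take $v_n=36d_0^4\gamma/\eta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:sides}]
The root satisfies (i), since $\omega\le L$. The parent of a large node is large. By induction, it thus suffices to take a large node $\bt$ that satisfies (i), and to prove (ii) for $\bt$ and (i) for its daughters.

By \eqref{eq:pop} and Lemma~\ref{lmm:profile}, the best population gain satisfies $G^*\ge\lambda P(\bt)\omega^2>0$. By Lemma~\ref{lmm:sample}, every split has $|\widehat G-G|\le\delta G^*/2$. So CART splits $\bt$, and its split has
\[
\widehat G\ge(1-\delta/2)G^*,\qquad G\ge(1-\delta)G^*.
\]
In view of \eqref{eq:pop}, this proves (ii). If the split cuts $I_j$ at relative position $p$, then
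\[
\frac{\lambda\omega^2}2\le\frac{G}{P(\bt)}=\omega_j^2D_{I_j}(p)\le\omega\cdot L|I_j|\cdot\min(p,1-p).
\]
Hence both pieces of $I_j$ have length at least $\lambda\omega/(2L)$. The other sides are unchanged, and $\omega$ cannot increase on passing to a daughter. This proves (i) for the daughters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:halving}]
Let $Z$ be the finite set of zeros of $g'$. For a step $I\supset I'$, put $w=\dist(I',Z)/|I|$, with $w=\infty$ if $Z$ is empty. By \eqref{eq:balance}, from one step to the next, $|I|$ is multiplied by at most $1-\lambda/2$ and $w$ by at least $(1-\lambda/2)^{-1}$. The number of steps with $|I|\ge\delta$ or $w\in[\delta,1/\delta]$ is therefore bounded in terms of $\delta$ and $\lambda$. It suffices to find a $\delta$ for which all other steps have $|I'|\ge\theta|I|$.

If there is none, we obtain a sequence of steps with $|I'|<\theta|I|$, along which $\delta\to0$, $I$ shrinks to a point $x$, and $w\to0$ or $w\to\infty$. After taking a subsequence and reflecting if necessary, $I'$ is the left piece, the position of the cut tends to some $p\in[\lambda/2,\theta]$, and $\psi_I\to\psi$ as in \eqref{eq:limits}. By continuity, $p$ maximizes $D_\psi$.

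Suppose $w\to\infty$. Then either $r=1$, or $x\in Z$ and $|z_I|\ge w\to\infty$. In both cases $\psi$ is linear, so $D_\psi(q)=q(1-q)/4$. This is not maximized at $p<1/2$.

Suppose $w\to0$. Then $x$ is eventually the zero nearest to $I'$, so $r\ge2$ and $z_I\to z\in[0,p]$. As $z<1/2$, we can write $(u-z)^r=\sum_{k=0}^rb_k(2u-1)^k$ with every $b_k>0$. For a cut at $(1+y)/2$, the right mean of this function minus its left mean is
\[
Q(y)=\sum_{k=0}^r\frac{b_k}{k+1}\sum_{i=0}^k\big(1-(-1)^{k-i}\big)y^i.
\]
All coefficients of $Q$ are nonnegative, and those of $1$ and $y$ are positive. So $|Q(-y)|<Q(y)$ for $y>0$. Taking $y=1-2p$ gives $D_\psi(p)<D_\psi(1-p)$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $n$ is large enough for the conclusion of Lemma~\ref{lmm:sample} to hold.

(a) Since $\eta\le1/16$, Lemmas~\ref{lmm:sample} and \ref{lmm:sides} and \eqref{eq:pop} show that every large node has
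\[
\max_{j,s}\frac{\widehat G(j,s,\bt)}{\widehat W(\bt)}\ge\frac{3\lambda/4}{d_0/4+1/16}\ge\frac{2\lambda}{d_0}.
\]
It remains to show, by induction on depth, that all nodes of $T_K$ are large. Let $\bt$ be a node of $T_K$ whose proper ancestors are large. By Lemma~\ref{lmm:sides}(ii) and \eqref{eq:balance}, $P(\bt)\ge(\lambda/2)^K$, which already suffices if $\kappa<1/\log_2(2/\lambda)$. For general $\kappa<1$, choose $\theta\in(2^{-1/\kappa},1/2)$, and take $\delta$ and $M$ from Lemma~\ref{lmm:halving} to work for all $d_0$ components. Applying that lemma in each coordinate gives
\[
P(\bt)\ge(\lambda/2)^{d_0M}\theta^K\ge(\lambda/2)^{d_0M}n^{-\kappa\log_2(1/\theta)}.
\]
This exceeds $v_n$ for large $n$, because $\kappa\log_2(1/\theta)<1$.

(b) Take $\delta=1/2$. Given $\bx$, descend $\widehat T$ towards $\bx$ and stop at the first node $\bt$ that is a leaf of $\widehat T$ or is not large. By Lemma~\ref{lmm:sides}(i), $\bt$ is an active box with
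\[
P(\bt)\ge\big(\lambda\omega/(2L)\big)^{d_0}.
\]
If $\bt$ is not large, this gives $\omega\le(2L/\lambda)v_n^{1/d_0}$. If $\bt$ is large, it is a leaf, so \eqref{eq:prune} and Lemma~\ref{lmm:sides}(ii) give
\[
\alpha\ge\tfrac34\lambda P(\bt)\omega^2\ge\tfrac34\lambda\big(\lambda/(2L)\big)^{d_0}\omega^{d_0+2}.
\]
The prediction at $\bx$ is an average of values of $f$ on $\bt$, so it differs from $f(\bx)$ by at most $d_0\omega$. This proves \eqref{eq:sup}. Finally, \eqref{eq:rate} follows because $\log n\le d\log(n/d)$ for $1\le d\le n/e$.
\end{proof}

\section{Failure at Greater Depths}\label{app:false}

We exhibit a cluster of observations that no stump fits well and that CART must isolate as a node. A group of observations that no optimal split separates is also used, for a different purpose, in \cite{deep}.

\begin{proof}[Proof of Theorem~\ref{thm:false}]
In a least squares division of distinct numbers into two groups, each number is at least as close to its own group mean as to the other. The groups are therefore separated by a threshold. Since $Y=X_1$, the other coordinates can at best reproduce a division made by $X_1$, and we may assume $d=1$. The divisions and correlations are invariant under scaling. For each $n$, we may thus replace the ordered sample, in distribution, by the partial sums $S_1<\dots<S_n$ of one sequence of independent standard exponentials.

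Let $\ell(N)$ be the size of the left daughter of $\{S_1,\dots,S_N\}$. Almost surely $\max_{i\le N}|S_i-i|=o(N)$. Hence cutting after $i=pN$ points reduces the sum of squares by $N^3(p(1-p)/4+o(1))$, uniformly in $i$. It follows that $\ell(N)/N\to1/2$, so the leftmost branch has length $(1+o(1))\log_2n$. This is less than $K$ for large $n$.

Fix $\varepsilon>0$ and consider the increasing numbers $y_i=\sqrt{i-1}-\sqrt i$, $1\le i\le m$. Their partial sums are $-\sqrt i$, so their centered sum of squares is $\sum_iy_i^2-1\ge\frac14\log m-1$. Cutting after $i$ points reduces it by $(\sqrt m-\sqrt i)^2/(m-i)<1$. Choose $m$ so large that every stump has squared correlation below $\varepsilon$. By translation invariance and continuity, $S_1,\dots,S_m$ have this property with positive probability.

Write $\overline S_i$ for the mean of $S_1,\dots,S_i$. For $N>m$, cutting $\{S_1,\dots,S_N\}$ after $i$ points reduces the sum of squares by $\frac{iN}{N-i}(\overline S_N-\overline S_i)^2$. Also $\overline S_N\ge S_{m+1}/(m+1)$. So if $S_{m+1}/S_m$ is large enough in terms of $m$, the reduction at any $i<m$, divided by the reduction at $m$, is at most
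\[
\frac{m-1}m\Big(1-\frac{(m+1)S_m}{S_{m+1}}\Big)^{-2}<1.
\]
Then $\ell(N)\ge m$ for all $N>m$, and the leftmost branch passes through the node $\{S_1,\dots,S_m\}$.

The two requirements on $S_1,\dots,S_{m+1}$ hold together with a positive probability that does not depend on $n$. Hence $\liminf_n\mathbb P(\rhoH<\varepsilon)>0$. For the original sequence of observations, it follows that $\rhoH<\varepsilon$ infinitely often with positive probability. Ties between different divisions have probability zero, so this event is almost surely unchanged by finite permutations of the observations. By the Hewitt--Savage zero--one law it has probability one. Letting $\varepsilon\to0$ along a sequence completes the proof.
\end{proof}

\end{document}
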